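\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\UCB}{\mathrm{UCB}}

\title{Shorter Proofs for Learning Shortest Paths from Scarce Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner who routes with a simulator must correct its bias from few real measurements. Matsypura, Pan, and Wang do so by Laplacian-regularized least squares, and their main theorem bounds the resulting error on each observed edge. We prove that theorem, with the same constants, by completing one square and applying one Chernoff bound. The proof needs no spectral theory and allows some edges to have no data. We also shorten the analysis of their active learning algorithm to a counting argument, which improves a factor $|E|L_{\max}$ to $L_{\max}^2$, where $L_{\max}$ is the largest number of edges on a path. Their sample-complexity bound is false as printed, because it omits an additive term and a logarithm. We give a counterexample and prove a corrected bound.
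\end{abstract}

\section{Introduction}

Simulated travel costs are cheap but biased, and real ones are expensive to measure. \citet{mpw}, henceforth MPW, combine the two under the assumption that similar edges have similar biases. Their main result, Theorem~1, is a high-probability bound on the error of the calibrated cost of an edge. Their guarantees for paths, and for an active learning algorithm called \textsc{A-ESP}, are built on this bound.

This paper asks how little is needed to prove these guarantees. MPW rescale the Laplacian by the inverse square root of the weight matrix and take a square root of the result. They then apply Cauchy--Schwarz in each coordinate and bound an operator norm by maximizing over the spectrum. We replace all four steps by one identity. The deterministic part $u$ of the error solves $(M+\lambda L)u=\lambda Lb^\star$, where $M$ is the diagonal weight matrix, $L$ the Laplacian, and $b^\star$ the simulator bias. Multiplying by $u^\top$ gives
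\[
u^\top Mu+\lambda\bigl\|u-\tfrac12b^\star\bigr\|_L^2=\tfrac{\lambda}{4}\|b^\star\|_L^2 .
\]
This yields their bias term on all observed edges at once, with their constant. The rest of the error is a weighted sum of independent noises.

We then turn to \textsc{A-ESP}. Its correctness (MPW's Theorem~3) follows from the main theorem by a union bound. For its sample complexity (their Theorem~4), MPW use a reduction to sums of squared radii, a case analysis of the challenger path, and a separate allocation lemma. We need only two observations: greedy sampling fills a quota on every edge, and short confidence intervals separate the best path from all others. We do not prove their Theorem~4 as printed, since it is false for very small and for very large optimality gaps. Our replacement implies the stopping guarantee that their proof reaches before its last step, and it recovers the printed bound in an explicit range.

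Section~\ref{sec:review} discusses earlier work, and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:est} states the main theorem, and Section~\ref{sec:active} treats active learning. The proofs are in Appendix~\ref{app:proofs} and use no result of MPW.

\section{Related Work}\label{sec:review}

\subsection{Penalized Least Squares}

Bounding the bias of a penalized fit by the penalty of the truth is a classical idea \citep{cw,wr}. The usual comparison of objective values gives $u^\top Mu\le\lambda\|b^\star\|_L^2$, which would double the bias term in the main theorem. Testing the normal equations against the error and completing the square avoids this loss. That is a standard energy estimate for Tikhonov regularization, and we claim no novelty for the device. Our contribution is to show that it replaces the whole spectral argument of MPW, which is the only earlier proof of their theorem that we know.

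\subsection{Confidence Intervals in Structured Bandits}

\citet{thaker} use the same type of estimator for bandits on a graph, with radii based on the diagonal of $(M+\lambda L)^{-1}$. \citet{vakili} split the error of kernel ridge regression into a noise-free part and a noise part, and control both by the posterior variance. They also use the fact that maximum-variance sampling does not depend on the noise, as we do in Section~\ref{sec:active}. The radii in both papers differ from those of MPW. We keep MPW's error decomposition and their treatment of the noise part.

\subsection{Pure Exploration and Allocation}

That radii below a quarter of the gap force termination is a familiar argument in best-arm identification \citep{evendar,lucb}. The sampling rule of \textsc{A-ESP} is Adams's method of apportionment, and our counting step is an elementary property of such divisor methods \citep{by}. The resulting inequality also occurs inside the proof of MPW's Lemma~4. They sum it over all edges, whereas we use it edge by edge, which shortens the proof and improves the bound.

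\section{Problem Setup}\label{sec:setup}

Let $G=(V,E)$ have $m=|E|$ edges, and let $\mathcal P$ be its set of simple source--sink paths, viewed as sets of edges. For $x\in\mathbb R^E$, write $x(P)=\sum_{e\in P}x_e$. The real mean costs $\mu\in\mathbb R^E$ are unknown, and we seek a path $P^\star$ that minimizes $\mu(P)$.

\subsection{Real and Synthetic Data}

The simulator has means $\mu'$ and bias $b^\star=\mu-\mu'$. On edge $e$, let $\bar c_e$ be the average of $n_e$ real samples, chosen arbitrarily if $n_e=0$, and let $\bar c'_e$ be the synthetic average. The observed discrepancy is $y=\bar c-\bar c'$, and its noise is $\xi=y-b^\star$.

\subsection{Edge Similarity}

Similarities between edges form a symmetric nonnegative matrix $W$. Its Laplacian $L=\mathrm{diag}(W\mathbf 1)-W$ defines the seminorm
\[
\|v\|_L^2=v^\top Lv=\tfrac12\sum_{e,f}W_{e,f}(v_e-v_f)^2 .
\]

\section{Edge Cost Estimation by Completing a Square}\label{sec:est}

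\subsection{Parameter Estimation}

Fix $\lambda>0$ and weights $w_e\ge0$. Put $M=\mathrm{diag}(w_e)$ and $E^+=\{e:w_e>0\}$. The calibrated costs are $\hat\mu=\bar c'+\hat b$, where $\hat b$ minimizes $(b-y)^\top M(b-y)+\lambda\|b\|_L^2$. Setting the gradient to zero gives
\begin{equation}\label{eq:normal}
K\hat b=My,\qquad K:=M+\lambda L .
\end{equation}
The objective separates over the connected components of $W$. On a component that misses $E^+$ we set $\hat b=0$ and omit those coordinates from \eqref{eq:normal}, which does not increase $\|b^\star\|_L$. Then $K$ is invertible, because $v^\top Kv=0$ forces $v$ to be constant on each component and zero on $E^+$.

\subsection{Analysis}

The two assumptions are those of MPW.

\begin{assumption}[Noise and weights]\label{ass:noise}
There are constants $0<\kappa_-\le\kappa_+$ such that, on edges with $n_e>0$, the noises $\xi_e$ are independent, $\mathbb E\exp(s\xi_e)\le\exp(s^2\nu_e^2/2)$ for all real $s$, and $\kappa_-\le w_e\nu_e^2\le\kappa_+$. On all other edges, $w_e=0$.
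\end{assumption}

\begin{assumption}[Bias smoothness]\label{ass:smooth}
For some $B>0$, we have $\|b^\star\|_L\le B$.
\end{assumption}

\paragraph{Main result.}
For $e\in E^+$, define the leverage $\alpha_e\ge0$ by
\begin{equation}\label{eq:alpha}
\alpha_e^2=\sum_f w_f\,(K^{-1})_{e,f}^2 ,
\end{equation}
and put $\alpha_\infty=\max_{e\in E^+}\alpha_e$ and $w_{\min}=\min_{e\in E^+}w_e$. This agrees with MPW, who take $M$ invertible and define $\alpha_e$ as the norm of column $e$ of
\[
(I+\lambda M^{-1/2}LM^{-1/2})^{-1}M^{-1/2}=M^{1/2}K^{-1}.
\]

\begin{theorem}[Estimation bound; Theorem 1 of MPW]\label{thm:main}
Let Assumptions~\ref{ass:noise} and~\ref{ass:smooth} hold, and let $\delta\in(0,1)$. For each $e\in E^+$, with probability at least $1-\delta$,
\[
|\hat b_e-b^\star_e|\le\frac{\sqrt\lambda\,B}{2\sqrt{w_e}}+\alpha_e\sqrt{2\kappa_+\log(2/\delta)} .
\]
Moreover, with probability at least $1-\delta$, all $e\in E^+$ simultaneously satisfy
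\begin{equation}\label{eq:uniform}
|\hat b_e-b^\star_e|\le\frac{\sqrt\lambda\,B}{2\sqrt{w_e}}+\alpha_e\sqrt{2\kappa_+\log\frac{2m}{\delta}}
\le\frac{\sqrt\lambda\,B}{2\sqrt{w_{\min}}}+\alpha_\infty\sqrt{2\kappa_+\log\frac{2m}{\delta}} .
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:main}, gives more than is stated. MPW bound each term $w_eu_e^2$ of the deterministic error by $\lambda B^2/4$. We obtain the same bound for the sum of these terms.

\begin{remark}[Zero weights]
For singular $M$, MPW suggest either perturbing the diagonal or using a pseudoinverse. Definition \eqref{eq:alpha} is the limit of the first convention. The second is not valid. With two edges, $W_{1,2}=1$, and $w=(1,0)$, we have $\hat b_1=y_1$ for every $\lambda$, so the noise is not reduced at all. Yet the pseudoinverse gives leverage $1/(1+\lambda)$.
\end{remark}

\section{Active Shortest Path Learning by Counting}\label{sec:active}

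\subsection{Setup}

Real samples are now collected one at a time, and edge $e$ has a known noise proxy $\sigma_e^2>0$. As in MPW's analysis, the simulator means are treated as exact, so $\hat\mu-\mu=\hat b-b^\star$. We assume that there are at least two paths, whence $m\ge2$. An argument $t$ marks a quantity computed from the data available at round $t$.

\subsection{Algorithm}

Fix $\delta\in(0,1)$. The radii of MPW are
\[
\beta_e(t)=B\sqrt{\frac{\lambda}{2w_e(t)}}+\alpha_e(t)\sqrt{2\kappa_+\ell_t},
\qquad \ell_t=\log\frac{2\pi^2mt^2}{3\delta},
\]
with $\beta_e(t)=\infty$ if $w_e(t)=0$. The interval $[\LCB(P,t),\UCB(P,t)]$ has center $\hat\mu(P,t)$ and radius $\sum_{e\in P}\beta_e(t)$. \textsc{A-ESP} first samples each edge of a fixed simulator-optimal path once. In rounds $t=1,2,\dots$ it then does the following.
\begin{enumerate}
\item Find a path $\widehat P_t$ that minimizes $\hat\mu(P,t)$.
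\item If $\UCB(\widehat P_t,t)\le\LCB(P,t)$ for all $P\ne\widehat P_t$, return $\widehat P_t$.
\item Otherwise, sample an edge that maximizes $\sigma_e^2/n_e(t)$, where $\sigma_e^2/0=\infty$.
\end{enumerate}
For the analysis we let sampling continue after the return, so that every round is defined. The total count $N_t=\sum_en_e(t)$ equals $N_1+t-1$, where $1\le N_1\le m$. Let $T$ be its value at the return. Thus $T$ also bounds the number of rounds.

\subsection{Guarantees and Sample Complexity}

\begin{assumption}[Noise at each round]\label{ass:round}
For each $t$, Assumption~\ref{ass:noise} holds for the data at round $t$, conditionally on a $\sigma$-field that determines the counts, weights, and proxies of that round.
\end{assumption}

\begin{assumption}[Negligible simulator variance]\label{ass:sim}
If $n_e(t)\ge1$, then $\nu_e(t)^2\le\sigma_e^2/n_e(t)$.
\end{assumption}

Assumption~\ref{ass:round} spells out MPW's conditional hypothesis as their Lemma~3 uses it: the weights are held fixed and the proxies are added across edges. We use independence only for that addition. Both assumptions hold if the samples are independent and sub-Gaussian with proxies $\sigma_e^2$, ties are broken in a fixed order, and $w_e(t)=n_e(t)/\sigma_e^2$. Indeed, the sampling schedule is then deterministic.

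\begin{theorem}[Anytime correctness; Theorem 3 of MPW]\label{thm:any}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:round}, the event
\[
\mathcal E_\delta=\{\LCB(P,t)\le\mu(P)\le\UCB(P,t)\text{ for all }P\in\mathcal P\text{ and }t\ge1\}
\]
has probability at least $1-\delta/2$. On this event, any path returned by \textsc{A-ESP} is optimal.
\end{theorem}

Suppose now that the gap $\Delta=\min_{P\ne P^\star}[\mu(P)-\mu(P^\star)]$ is positive. Define
\[
L_{\max}=\max_{P\in\mathcal P}|P|,\qquad \Sigma^2=\sum_e\sigma_e^2,\qquad
A=\frac{L_{\max}^2\Sigma^2}{\kappa_-\Delta^2},\qquad Q=\lambda B^2+\kappa_+\log\frac{2m}{\delta}.
\]

\begin{theorem}[Sample complexity; corrected Theorem 4 of MPW]\label{thm:sc}
Let Assumptions~\ref{ass:smooth}--\ref{ass:sim} hold. On $\mathcal E_\delta$, \textsc{A-ESP} returns $P^\star$ no later than any round $t$ with
\begin{equation}\label{eq:stop}
N_t\ge m+16A\,(\lambda B^2+4\kappa_+\ell_t).
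\end{equation}
In particular, there is a universal constant $C$ such that, on $\mathcal E_\delta$,
\begin{equation}\label{eq:T}
T\le C\bigl[m+AQ+\kappa_+A\log(1+\kappa_+A)\bigr].
\end{equation}
\end{theorem}

\subsection{Comparison with the Printed Bound}

MPW state that, with probability at least $1-\delta$, the algorithm stops within a universal multiple of
\[
R:=\frac{mL_{\max}\Sigma^2}{\kappa_-\Delta^2}\,Q=\frac{m}{L_{\max}}\,AQ\ \ge\ AQ .
\]
Theorem~\ref{thm:sc} relates to this claim in three ways.
\begin{itemize}
\item \textbf{It contains what their proof establishes.} That proof gives termination once $N_t\ge2m$ and $t\ge64(m/L_{\max})A(\lambda B^2+4\kappa_+\ell_t)$. Since $N_t\ge t$, averaging these conditions gives \eqref{eq:stop}. Their last step drops the first condition and the $\log t$ inside $\ell_t$.

\item \textbf{It recovers the printed bound in a wide range.} Suppose that $m\le R\le(2m/\delta)^{rm/L_{\max}}$ for some $r>0$. As $\kappa_+A\le R$ and $R\ge2$, we have $\kappa_+A\log(1+\kappa_+A)\le2\kappa_+A\log R\le2rR$. Hence $T\le2C(1+r)R$.

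\item \textbf{Both extra terms are needed.} The next result refutes the printed bound as $\Delta\to\infty$, and again as $\Delta\to0$.
\end{itemize}

\begin{proposition}[Counterexample]\label{prop:counter}
Let $G$ be a triangle whose direct source--sink edge has mean $2$ and whose other edges have means $1$ and $1+\Delta$. Take $\mu'=\mu$, independent standard Gaussian noise, $\sigma_e=\kappa_\pm=1$, $w_e(t)=n_e(t)$, and $\delta=1/4$, and break ties in a fixed order. For any $W$ and any $\lambda,B>0$, we have $R=18(\lambda B^2+\log24)/\Delta^2$, while with probability at least $3/4$,
\[
T\ge\max\{3,\ \Delta^{-2}\log(1/\Delta)\}.
\]
\end{proposition}

\begin{remark}[Fixed budgets]\label{rem:budget}
The extra logarithm comes from the stopping rule alone. Suppose that a run still going at a fixed integer budget of $N\ge m+96AQ$ samples is cut off and returns its current $\widehat P_t$. Under the assumptions of Theorem~\ref{thm:sc}, the output is then $P^\star$ with probability at least $1-\delta$; see Appendix~\ref{app:sc}. For fixed budgets, the printed rate therefore holds up to the additive term $m$.
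\end{remark}

\section{Conclusion}

The main theorem of MPW follows from a completed square and a Chernoff bound. Their active learning guarantees, once corrected, follow from it by a union bound and a count. Like MPW's, our sample-complexity proof uses only $\alpha_e^2\le1/w_e$, so it does not measure how much the similarity graph helps \textsc{A-ESP}. Quantifying that benefit is a natural next step.

\appendix
\section{Proofs}\label{app:proofs}

We use the Chernoff bound in the following form. If $\mathbb E\exp(sZ)\le\exp(s^2v/2)$ for all real $s$, then $\mathbb P(|Z|>\sqrt{2vx})\le2\exp(-x)$ for every $x>0$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
By \eqref{eq:normal}, $K(\hat b-b^\star)=M\xi-\lambda Lb^\star$. Hence $\hat b-b^\star=z-u$, where $z=K^{-1}M\xi$ and $Ku=\lambda Lb^\star$.

\medskip\noindent\textbf{Bias term.}
Multiply $Ku=\lambda Lb^\star$ by $u^\top$ and complete the square:
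\[
\sum_fw_fu_f^2=\lambda\,u^\top L(b^\star-u)
=\frac\lambda4\|b^\star\|_L^2-\lambda\Bigl\|u-\frac{b^\star}{2}\Bigr\|_L^2\le\frac{\lambda B^2}{4}.
\]
Thus $|u_e|\le\sqrt\lambda\,B/(2\sqrt{w_e})$ for every $e\in E^+$.

\medskip\noindent\textbf{Variance term.}
By independence, $z_e=\sum_{f\in E^+}(K^{-1})_{e,f}\,w_f\xi_f$ is sub-Gaussian with proxy
\[
\sum_{f\in E^+}(K^{-1})_{e,f}^2\,w_f^2\nu_f^2\le\kappa_+\alpha_e^2 .
\]
The Chernoff bound with $x=\log(2/\delta)$ gives the first claim. Replacing $\delta$ by $\delta/m$ and taking a union bound over $E^+$ gives \eqref{eq:uniform}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}

\begin{proof}
At round $t$, apply \eqref{eq:uniform} conditionally, with failure probability $\delta_t=3\delta/(\pi^2t^2)$. Since $\log(2m/\delta_t)=\ell_t$ and $\sqrt\lambda/2\le\sqrt{\lambda/2}$, this gives $|\hat\mu_e(t)-\mu_e|\le\beta_e(t)$ for all $e$. Summing along paths and using $\sum_t\delta_t=\delta/2$ proves the first claim. On $\mathcal E_\delta$, a returned path satisfies
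\[
\mu(\widehat P_t)\le\UCB(\widehat P_t,t)\le\LCB(P,t)\le\mu(P)\qquad\text{for all }P\ne\widehat P_t. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sc}}\label{app:sc}

\begin{proof}
Let $t$ satisfy \eqref{eq:stop}, and put $k=(N_t-m)/\Sigma^2>0$.

\medskip\noindent\textbf{Step 1: Every edge has $n_e(t)\ge k\sigma_e^2$.}
Otherwise some edge has had $\sigma_e^2/n_e>1/k$ in every round so far. Each greedy query then went to an edge $f$ whose count was below $k\sigma_f^2$. The initial counts are at most $1$, so $n_f(t)<1+k\sigma_f^2$ for all $f$. Summing gives $N_t<m+k\Sigma^2=N_t$, a contradiction.

\medskip\noindent\textbf{Step 2: The intervals separate.}
Let $g$ be column $e$ of $K^{-1}$ at round $t$. Then $\alpha_e^2=g^\top Mg\le g^\top Kg=g_e\le\alpha_e/\sqrt{w_e}$, so $\alpha_e^2\le1/w_e$. Step~1 and Assumptions~\ref{ass:round} and~\ref{ass:sim} give $w_e\ge\kappa_-k$. By $(p+q)^2\le2p^2+2q^2$ and \eqref{eq:stop},
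\[
\beta_e(t)^2\le\frac{\lambda B^2+4\kappa_+\ell_t}{\kappa_-k}\le\frac{\Delta^2}{16L_{\max}^2}.
\]
Every path interval thus has length at most $\Delta/2$, and on $\mathcal E_\delta$ it contains the true cost. Hence, for all $P\ne P^\star$,
\[
\UCB(P^\star,t)\le\mu(P^\star)+\Delta/2\le\mu(P)-\Delta/2\le\LCB(P,t).
\]
The radii are positive, so $P^\star$ has the strictly smallest center. Therefore $\widehat P_t=P^\star$ and the stopping test passes. An earlier return is also correct, by Theorem~\ref{thm:any}.

\medskip\noindent\textbf{Step 3: Solving for $N_t$.}
The right side of \eqref{eq:stop} is $c+a\log t$, where $a=128\kappa_+A$ and $c=m+16A(\lambda B^2+4\kappa_+\ell_1)$. The inequality $\log x\le x$ at $x=N_t/(2a)$ gives
\[
a\log t\le a\log N_t\le N_t/2+a\log(1+2a).
\]
So \eqref{eq:stop} holds once $N_t\ge2c+2a\log(1+2a)$. As $N_t$ rises in unit steps from $N_1\le m$, we get $T\le\lceil2c+2a\log(1+2a)\rceil$. This proves \eqref{eq:T}, because $\ell_1\le2\log(2m/\delta)$ and $\log(1+2a)\le256\log(1+\kappa_+A)$.
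\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:budget}]
The round $t$ with $N_t=N$ is fixed in advance. By \eqref{eq:uniform}, with probability at least $1-\delta/2$ the intervals of that round remain valid when $\ell_t$ is replaced by $\log(4m/\delta)\le\frac32\log(2m/\delta)$. With this replacement, $N\ge m+96AQ$ implies \eqref{eq:stop}, so Steps~1 and~2 give $\widehat P_t=P^\star$. An earlier return is wrong with probability at most $\delta/2$, by Theorem~\ref{thm:any}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Here $m=\Sigma^2=3$ and $L_{\max}=2$, which gives the value of $R$. The schedule is deterministic, $N_t=t$, and $\ell_t=\log(8\pi^2t^2)\ge4+2\log t$. The stopping test involves all three edges, so it fails for $t<3$, when some radius is infinite.

Let $t\ge3$, so that every edge has been sampled, and let $g$ be column $e$ of $K^{-1}$. Since $L\mathbf 1=0$, Cauchy--Schwarz gives
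\[
1=\mathbf 1^\top Kg=\sum_fw_fg_f\le\sqrt t\,\alpha_e(t).
\]
Hence $s_t:=\sum_e\alpha_e(t)\ge3/\sqrt t$. Since $b^\star=0$, the estimated gap between the two paths is $\Delta+Z_t$, where $Z_t$ is centered Gaussian with standard deviation at most $s_t$. So $|Z_t|\le s_t\sqrt{3\ell_t/2}$ for all $t\ge3$, except with probability at most
\[
\sum_{t\ge3}2\exp(-3\ell_t/4)\le2\exp(-3)\sum_{t\ge3}t^{-3/2}\le2\sqrt2\exp(-3)<\tfrac14 .
\]
Stopping at round $t$ requires $|\Delta+Z_t|\ge\sum_e\beta_e(t)\ge s_t\sqrt{2\ell_t}$. Outside the exceptional event, this forces
\[
\Delta\ge3\bigl(\sqrt2-\sqrt{3/2}\bigr)\sqrt{\ell_t/t}\ge\tfrac12\sqrt{\ell_t/t},
\qquad\text{so}\qquad t\ge\Delta^{-2}\bigl(1+\tfrac12\log t\bigr).
\]
In particular $t\ge\Delta^{-2}$, and substituting this into the logarithm gives $t\ge\Delta^{-2}\log(1/\Delta)$.
\end{proof}

\end{document}
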